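# A phase transition in the Shrinkage Inverse-Wishart distribution and in the cost of sampling it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance resampling algorithm of Jiang (2025) for the Shrinkage Inverse-Wishart ($\mathcal{SIW}$) distribution was observed to improve with the dimension $K$ and to collapse for some large degrees of freedom $\nu$. We show that the distribution itself has a phase transition. Below a critical value, its draws are nearly scalar and the algorithm needs $\exp\{KH+o(K)\}$ proposals, with $H$ explicit. Above it, the draws keep a fixed share of the dispersion of the scale matrix, and $\exp(cK^2)$ proposals are not enough, with or without clipping. We bound the critical value for every limiting spectrum. We find it exactly for every spectrum when $\nu\gg K$, and for a class of spectra when $\nu$ is proportional to $K$. The main tool is a new large deviation inequality for the diagonal of a randomly rotated matrix. It implies that the best sub-Gaussian constant of the full-rank spherical integral equals the rank-one constant.

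## 1 Introduction

Berger, Sun and Song (2020) removed the repulsion between the eigenvalues of an Inverse-Wishart matrix by dividing its density by the Vandermonde product.

**Definition 1.1.** For $\nu>1$ and a positive definite $K\times K$ matrix $\Psi$, the distribution $\pi=\mathcal{SIW}(\nu,\Psi,1)$ has density
$$\pi(\Sigma)\propto\frac{\exp\{-\frac12\operatorname{tr}(\Sigma^{-1}\Psi)\}}{|\Sigma|^{\nu}\prod_{i<j}(\lambda_i-\lambda_j)},$$
where $\lambda_1>\dots>\lambda_K>0$ are the eigenvalues of $\Sigma$.

Jiang (2025) samples $\pi$ by sampling importance resampling (SIR). The proposal $\tau$ draws a Haar orthogonal matrix $\Gamma$ of eigenvectors, then independent inverse-gamma eigenvalues $\lambda_i\sim\mathcal{IG}(\nu-1,\frac12\Gamma_i^\top\Psi\Gamma_i)$. The normalized weight is
$$W=\frac{d\pi}{d\tau}\propto\prod_{i=1}^K(\Gamma_i^\top\Psi\Gamma_i)^{-(\nu-1)}.$$
That paper proves limit theorems as the number $M$ of proposals grows with $K$ fixed. In its experiments the effective sample size (ESS) increases with $K$, which is unusual for importance sampling. In one setting the weights collapse.

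We ask where the collapse occurs and what happens to $\pi$ there. One way for it to occur is that a single eigenvector gains more weight than it loses probability by leaning towards part of the spectrum of $\Psi$. This gives a one-dimensional variational problem. The difficulty is to decide whether a positive fraction of the eigenvectors, moving together, can cause the collapse earlier. We prove that they cannot, in the cases listed in Theorem 2.2.

The question concerns spherical (Harish-Chandra–Itzykson–Zuber) integrals. Their limits are explicit in rank one (Guionnet and Maïda, 2005) and in rank $o(K)$ (Husson and Ko, 2022). In full rank the limit is a variational problem over paths of measures (Guionnet and Zeitouni, 2002), which Maillard and Mourrat (2026) compute numerically. Belinschi, Guionnet and Huang (2020) obtain the rate function of the diagonal as a Legendre transform of this limit.

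The closest explicit comparison with rank one that we know is the Brascamp–Lieb inequality $\mathbb E\prod_i f_i(\Gamma_i)\le\prod_i\|f_i\|_{L^2}$ of Barthe, Cordero-Erausquin, Ledoux and Maurey (2011). It loses a factor of 2 in both the critical value and the sub-Gaussian constant. Our exact results remove this factor.

On the statistical side, Kim, Lee, Park and Lee (2025) study $\mathcal{SIW}$-type posteriors in spiked models. The principle that the typical value of $\log W$ under the target fixes the sample size is due to Chatterjee and Diaconis (2018).

**Organization of the paper.** Section 2 describes the two phases, locates the transition and states the inequality behind it. Section 3 compares the formulas with the experiments of Jiang (2025). The proofs are in the appendices.

## 2 Methods

Write $\Psi=\bar\psi(I_K+\epsilon_KB)$ with $\operatorname{tr}B=0$ and $\epsilon_K>0$. Throughout, $K\to\infty$ under the following assumption.

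**Assumption.** The spectral distribution of $B$ converges to a compactly supported law $\rho$ with variance $V>0$. The extreme eigenvalues of $B$ converge to the endpoints $b_-<0<b_+$ of the support of $\rho$. Moreover,
$$\epsilon_K\to\epsilon\ge0,\qquad 1+\epsilon b_->0,\qquad 2(\nu-1)\epsilon_K^2/K\to s\in(0,\infty).$$

Thus $\epsilon>0$ means that $\nu$ is proportional to $K$, and $\epsilon=0$ means that $\nu\gg K$. We also use
$$\beta=sV=\lim\frac{2(\nu-1)}{K}\Big(\frac{K\operatorname{tr}\Psi^2}{(\operatorname{tr}\Psi)^2}-1\Big).$$

Let $\mathbb E$ denote Haar expectation, and put
$$\omega(x)=1+\epsilon x,\qquad \phi(x)=\int_0^x\frac{y\,dy}{\omega(y)},\qquad d_i=\Gamma_i^\top B\Gamma_i,\qquad T=\frac12\sum_i\phi(d_i).$$
Since $\sum_id_i=0$, we have, uniformly in $\Gamma$,
$$W\propto e^{(s+o(1))KT}.\tag{2.1}$$

Set $Z(s)=\mathbb Ee^{sKT}$. The empirical law of the $d_i$ satisfies a large deviation principle at speed $K^2$, with a good rate function depending only on $\rho$ (Belinschi, Guionnet and Huang, 2020, Theorem 1.1). By Varadhan's lemma, $F(s)=\lim2K^{-2}\log Z(s)$ exists. It is nonnegative and nondecreasing for $s\ge0$.

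**Definition 2.1.** The critical value is $s_c=s_c(\rho,\epsilon)=\sup\{s\ge0:F(s)=0\}$.

### 2.1 The two phases

Let $\operatorname{disp}(\Sigma)$ be the empirical variance of the log-eigenvalues of $\Sigma$. A *selection rule* is any rule that returns one of $M$ independent draws from $\tau$. One output of SIR, with or without clipping, is an example. A rule *succeeds* if the total variation distance between the law of its output and $\pi$ tends to 0. It *fails* if this distance tends to 1.

**Theorem 2.1.** *We have $0<s_c\le1/V$, and the following hold.*

*(i) Let $s<s_c$. Then $\operatorname{disp}(\Sigma)/\operatorname{disp}(\Psi)=O_P(1/K)$ under $\pi$. Put*
$$H(\beta)=\frac12\Big(\frac{\beta}{1-\beta}+\log(1-\beta)\Big).$$
*SIR succeeds if $\liminf K^{-1}\log M>H(\beta)$. Every selection rule fails if $\limsup K^{-1}\log M<H(\beta)$. If $2s<s_c$, the ESS fraction satisfies*
$$\frac1{\mathbb E_\tau W^2}=\Big(\frac{1-2\beta}{(1-\beta)^2}\Big)^{K/2}e^{o(K)}.\tag{2.2}$$

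*(ii) Let $s>s_c$. There is $c>0$ such that $\operatorname{disp}(\Sigma)\ge c\operatorname{disp}(\Psi)$ with $\pi$-probability tending to 1, and every selection rule with $M\le e^{cK^2}$ fails.*

### 2.2 The critical value

For $b_-<x<b_+$, let
$$J(x)=\max_\theta\int\log\{1+\theta(x-b)\}\,\rho(db),\qquad -\frac1{x-b_-}\le\theta\le\frac1{b_+-x}.$$
This is the rate function of a single $d_i$ at speed $K/2$.

The maximizer $\theta(x)$ is the inverse of the $R$-transform of $\rho$ when it is interior, and is an endpoint otherwise. It is continuous and increasing, $J'=\theta$, and $\theta(x)\sim x/V$ at 0. Define
$$\mathcal V(x)=x/\theta(x),\qquad\mathcal V(0)=V.$$
In the interior case this is the variance function of Bryc (2009). Finally, put
$$s_0=\inf_x\frac{\omega(x)}{\mathcal V(x)},\qquad s_1=\inf_{x\ne0}\frac{J(x)}{\phi(x)},\qquad \alpha=\Big(\int\frac{d\rho}{\omega}\Big)^{-1}.$$
Then $0<s_0\le s_1\le1/V$. The number $\alpha$ is the limiting ratio of the harmonic mean to the arithmetic mean of the eigenvalues of $\Psi$.

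**Theorem 2.2.** *We always have $\max(s_0,\alpha s_1)\le s_c\le s_1$. Moreover,*
$$s_c=\inf_{x\neq0}\frac{J(x)}{\phi(x)}$$
*in each of the following cases:*

*(a) $\epsilon=0$, with $\rho$ arbitrary;*

*(b) $\mathcal V\le V\omega$ on $(b_-,b_+)$, in which case $s_c=1/V$;*

*(c) $\mathcal V\le V\omega$ on $(0,b_+)$, and the limiting condition number $\omega(b_+)/\omega(b_-)$ is at most 5.*

**Example 2.1 (Uniform spectrum).** If $\rho$ is uniform on $[-1,1]$, then
$$x=\coth\theta-1/\theta,\qquad J=\theta x-\log(\sinh\theta/\theta),\qquad \mathcal V\le V=1/3.$$
Case (c) applies when $\epsilon\le2/3$. For $0<\epsilon\le 2/3$, small negative values of $x$ show that $s_c<1/V$. The cost therefore jumps to $e^{cK^2}$ before $H(\beta)$ diverges, and an expansion around $d=0$ would misplace the transition.

### 2.3 An inequality for spherical integrals

Let $S_1,\dots,S_r$ partition $\{1,\dots,K-1\}$, with $|S_j|/K\to q_j>0$. Let $p_j$ be the average of the $d_i$ over $S_j$. Leaving out the last index has no effect at speed $K^2$.

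The vector $p$ is bounded. Hence every subsequence has a further subsequence along which $p$ satisfies a large deviation principle at speed $K^2/2$ (Dembo and Zeitouni, 1998, Lemma 4.1.23). Let $\mathcal I$ be any rate function obtained in this way. It is infinite outside
$$\mathcal P=\Big\{p\in[b_-,b_+]^r:\sum_jq_jp_j=0\Big\}.$$

**Theorem 2.3.** *(i) For $p\in\mathcal P$, define $x_k$ and $\kappa_k>0$ by the partial fraction expansion*
$$\Big(\sum_j\frac{q_j}{z-p_j}\Big)^{-1}=z-\sum_k\frac{\kappa_k}{z-x_k}.\tag{2.3}$$
*Then, with $J(x)/x^2$ read as $1/(2V)$ at $x=0$,*
$$\mathcal I(p)\ge\sum_k\kappa_k\frac{J(x_k)}{x_k^2}.$$

*(ii) Let $\sigma^2=\sup_{x\ne0}x^2/(2J(x))$. For every sequence of symmetric matrices $A$ with bounded norm,*
$$\log\mathbb E\exp\Big\{\frac K2\operatorname{tr}(A\Gamma^\top B\Gamma)\Big\}\le\frac{\sigma^2}4K\operatorname{tr}A^2+o(K^2).$$
*No constant smaller than $\sigma^2$ has this property.*

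The measure $\sum_k\kappa_k\delta_{x_k}$ is the one that linearizes Boolean convolution (Speicher and Woroudi, 1997). Its total mass is $\sum_jq_jp_j^2$.

## 3 Numerical illustration

Jiang (2025) draws the eigenvalues of $\Psi$ essentially uniformly from $[1.01,2]$ (Case 1) or from $[0.01,1]$ (Case 2). These correspond to Example 2.1 with $\epsilon\approx0.329$ and $\epsilon\approx0.980$.

In Case 1, Theorem 2.2(c) gives $s_c\approx2.88$, so the transition is at $\nu\approx13.3K$. In Case 2, the bounds $s_0$ and $s_1$ place it between $0.67K$ and $0.78K$. Of the eight settings tested in that paper, only $K=10$, $\nu=20$, Case 2 lies beyond these values. It is also the only one in which the weights collapsed.

The table compares the leading factor of (2.2) with the ESS reported there for $K=100$ and $M=10000$. We ran no new simulations. The comparison is only illustrative, because (2.2) does not control the factor $e^{o(K)}$.

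| Setting | $\beta$ | Formula (2.2) | Reported ESS |
|---|---|---|---|
| $\nu=4$, Case 1 | 0.0022 | 100.0% | 100.0% |
| $\nu=20$, Case 1 | 0.0137 | 99.0% | 99.1% |
| $\nu=4$, Case 2 | 0.0192 | 98.1% | 98.3% |
| $\nu=20$, Case 2 | 0.1217 | 37.9% | 38.6% |

## 4 Conclusion

Increasing $K$ at fixed $\nu$ lowers $\beta$. This moves the $\mathcal{SIW}$ distribution further into the phase where its draws are nearly scalar and Haar eigenvectors are a good proposal.

Posteriors lie on the other side. Take $n\sim\gamma K$ Gaussian observations, with $\gamma>1$ and fixed scalar prior parameters. Then $\beta=1+\gamma v$, where $v$ is the limiting squared coefficient of variation of the population eigenvalues. So whenever $v>0$ and the Assumption holds, Theorem 2.1(ii) applies.

We have not determined $s_c$ outside the cases of Theorem 2.2, nor the behavior at $s=s_c$.

## References

Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.*

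Belinschi, S., Guionnet, A. and Huang, J. (2020). Large deviation principles via spherical integrals. arXiv:2004.07117.

Berger, J. O., Sun, D. and Song, C. (2020). Bayesian analysis of the covariance matrix of a multivariate normal distribution with a new class of priors. *Ann. Statist.* 48.

Bryc, W. (2009). Free exponential families as kernel families. *Demonstratio Math.* 42.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Collins, B., Guionnet, A. and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.* 222.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Guionnet, A. and Maïda, M. (2005). A Fourier view on the $R$-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222.

Guionnet, A. and Zeitouni, O. (2002). Large deviations asymptotics for spherical integrals. *J. Funct. Anal.* 188.

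Husson, J. and Ko, J. (2022). Spherical integrals of sublinear rank. arXiv:2208.03642.

Jiang, Y. (2025). New sampling approaches for Shrinkage Inverse-Wishart distribution. arXiv:2511.03044.

Kim, S., Lee, K., Park, S. and Lee, J. (2025). Eigenstructure inference for high-dimensional covariance with generalized shrinkage inverse-Wishart prior. arXiv:2505.20668.

Maillard, A. and Mourrat, J.-C. (2026). Efficient computation of the asymptotics of extensive-rank HCIZ integrals. arXiv:2609.07771.

Speicher, R. and Woroudi, R. (1997). Boolean convolution. *Fields Inst. Commun.* 12.

## A Two estimates on spherical integrals

Constants $c,C>0$ do not depend on $K$ and may change from line to line. The first lemma is a form of the rank-one result of Guionnet and Maïda (2005).

**Lemma A.1.** *Let $0<x<b_+$ and $\delta>0$. There is $q>0$ such that, for large $K$ and $u$ uniform on the unit sphere of any subspace of codimension at most $qK$,*
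$$\Big|\frac2K\log P(u^\top Bu\ge x)+J(x)\Big|\le\delta.$$
*The same holds for the lower tail when $b_-<x<0$.*

*Proof.* It suffices to prove convergence for codimension $o(K)$. By interlacing, the eigenvalues $b_k$ of the compression of $B$ then have limiting law $\rho$ and no outliers. The event is $\sum_k(b_k-x)g_k^2\ge0$, with $g_k$ independent standard Gaussians. Chernoff's bound $\prod_k(1+\theta(x-b_k))^{-1/2}$, with $\theta\uparrow\theta(x)$, gives the upper estimate.

For the lower estimate, complete $\rho(db)/(1+\theta(x)(x-b))$ to a probability measure by an atom at $b_+$. The optimality conditions for $\theta(x)$ show that this is possible and that the resulting mean is $x$. Decrease $\theta(x)$ slightly and replace the atom by a slightly heavier narrow bump. This gives a continuous $h>0$ with
$$\int(b-x)h\,d\rho>0,\qquad\int(h-1-\log h)\,d\rho\le J(x)+\delta.$$
If $g_k$ is given variance $h(b_k)$, the event has probability tending to 1. Under this law the log-likelihood ratio is $\frac K2\int(h-1-\log h)\,d\rho+o_P(K)$, which gives the estimate. ∎

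The next lemma and Lemma B.1 use integration by parts on the group. This is the Schwinger–Dyson method; see Collins, Guionnet and Maurel-Segala (2009).

**Lemma A.2.** *Let $A,B$ be symmetric traceless $n\times n$ matrices with $\|B\|\le C_0$, and let $X=\Gamma^\top B\Gamma$. Then, with $C$ depending only on $C_0$,*
$$\Big|\log\mathbb Ee^{\frac n2\operatorname{tr}AX}-\tfrac14\operatorname{tr}A^2\operatorname{tr}B^2\Big|\le C(n\|A\|+1)\operatorname{tr}A^2.$$

*Proof.* Let $\mathcal L$ be the sum over $i<j$ of the second derivatives along $\dot X=[\Omega,X]$, where $\Omega=e_ie_j^\top-e_je_i^\top$. Put
$$f_0=\operatorname{tr}AX,\qquad f_1=\operatorname{tr}A^2X^2,\qquad f_2=\operatorname{tr}AXAX.$$
The identity $\sum_{i<j}\Omega Y\Omega=Y^\top-(\operatorname{tr}Y)I_n$ gives
$$\mathcal Lf_0=-2nf_0,\qquad \mathcal Lf_1=-2nf_1+2\operatorname{tr}A^2\operatorname{tr}B^2,$$
$$\mathcal L(f_0^2)=-4nf_0^2+O(\operatorname{tr}A^2),\qquad \mathcal Lf_2=-4nf_2-4f_0^2+4(f_1-f_2).$$

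Let $\mathbb E_A$ be expectation under the law tilted by $e^{nf_0/2}$. Integration by parts gives $\mathbb E_A\mathcal Lf=-n\mathbb E_A\dot f$, where now $\dot X=[[A,X],X]$. We have $\dot f_0=2(f_1-f_2)$, $|f_0|\le Cn\|A\|$, and $|\dot f_1|+|\dot f_2|\le C\|A\|\operatorname{tr}A^2$.

With $\mathcal E=(\|A\|+1/n)\operatorname{tr}A^2$, we obtain in turn $\mathbb E_Af_0^2=O(n\mathcal E)$, then $\mathbb E_Af_2=O(\mathcal E)$, and
$$\mathbb E_Af_0=\mathbb E_A(f_1-f_2)=n^{-1}\operatorname{tr}A^2\operatorname{tr}B^2+O(\mathcal E).$$
Apply this to $tA$ and integrate the derivative of $\log\mathbb Ee^{ntf_0/2}$ over $0<t<1$. ∎

## B Proof of Theorem 2.3

### B.1 An inequality from one eigenvector

Forcing $d_K$ to be near a chosen value costs only $e^{O(K)}$, so it does not disturb deviations at speed $K^2$. We use the last eigenvector in this way to measure the slope of $\mathcal I$.

**Lemma B.1.** *Let $\Phi$ be smooth near $\mathcal P$, and let $p^*$ minimize $\mathcal I-\Phi$. Let $x\in(b_-,b_+)$ and $c_1,\dots,c_r$ satisfy $\sum_jq_jc_j=0$ and $c_j(p_j^*-x)>0$ for all $j$. Then*
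$$\sum_jc_j\partial_j\Phi(p^*)\ge\frac1{\mathcal V(x)}\Big(\sum_jq_j\sqrt{c_j(p_j^*-x)}\Big)^2.$$

*Proof.* By continuity in $x$ and the symmetry $B\mapsto-B$, assume $x>0$. Subtracting $|p-p^*|^2$ from $\Phi$, assume that the minimizer is unique. Write
$$\Gamma^\top B\Gamma=\begin{pmatrix}Y&\zeta\\\zeta^\top&y\end{pmatrix},\qquad v_j=\sum_{i\in S_j}\zeta_i^2,\qquad v=\sum_jv_j.$$
Since $B$ is not scalar, each $v_j$ is positive almost surely. We will bound the mean of $v$ from below and from above under a tilted law.

*Step 1: the tilted law.* Fix $0<\theta<\theta(x)$ and put $z=x+1/\theta>b_+$. The concave function maximized in the definition of $J$ has positive derivative at $\theta$. This means that $\int(z-b)^{-1}d\rho<(z-x)^{-1}$. So for small $\delta$ and large $K$,
$$\operatorname{tr}(z-B)^{-1}\le K/(z-y)\quad\text{whenever }|y-x|\le\delta.\tag{B.1}$$

Take a smooth $0\le h\le1$, supported within distance $\delta$ of $x$ and equal to 1 near $x$. Let $\tilde{\mathbb E}$ be expectation under Haar measure tilted by $h(y)e^{K^2\Phi(p)/2}$.

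A plane rotation changes $B$ by a matrix of rank at most 4, hence changes $p$ by $O(1/K)$. So $\mathbb E[e^{K^2\Phi/2}\mid\Gamma_K]$ varies with $\Gamma_K$ by a factor of at most $e^{CK}$. Also $\mathbb Eh(y)\ge e^{-CK}$, since $h(y)=1$ on a spherical cap of fixed radius. Thus $h$ changes the normalizing constant by a factor $e^{O(K)}$. Varadhan's lemma now gives $p\to p^*$ in tilted probability.

For $i<K$, let $D_i$ be the derivative along $\dot\Gamma_K=\Gamma_i$, $\dot\Gamma_i=-\Gamma_K$. Then
$$D_iy=2\zeta_i,\qquad D_i\zeta=(Y-y)e_i,\qquad D_iY=-e_i\zeta^\top-\zeta e_i^\top.$$
Let $A$ be diagonal with $A_{ii}=K|S_j|^{-1}\partial_j\Phi(p)$ for $i\in S_j$, so that $D_i(K^2\Phi/2)=-K(A\zeta)_i$. For a Lipschitz field $\eta$, write $\operatorname{div}\eta=\sum_iD_i\eta_i$. Invariance of Haar measure gives
$$\tilde{\mathbb E}\operatorname{div}\eta=K\,\tilde{\mathbb E}[\eta^\top A\zeta]-2\,\tilde{\mathbb E}\Big[\frac{h'(y)}{h(y)}\eta^\top\zeta\Big].\tag{B.2}$$

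*Step 2: a lower bound on $\tilde{\mathbb E}v$.* Take a smooth $0\le\chi\le1$, supported within distance $\delta$ of $p^*$ and equal to 1 near $p^*$. For $\iota>0$ and $i\in S_j$, put $\eta_i=\chi(p)q_jc_j\zeta_i/(v_j+\iota)$. Then, uniformly in $\iota$,
$$\operatorname{div}\eta=\chi(p)\sum_jq_jc_j\frac{|S_j|(p_j-y)+O(1)}{v_j+\iota}+O(1/K).$$
On the support of $\chi h$, each term in the sum is positive for small $\delta$ and large $K$.

Let $\iota\to0$ at fixed $K$. Since $\sum_jq_jc_j=0$, the bounded quantity $\eta^\top\zeta$ tends to 0 almost surely, and the last term of (B.2) disappears. Fatou's lemma gives
$$(1-C\delta)\,\tilde{\mathbb E}\Big[\chi\sum_j\frac{q_j^2c_j(p_j^*-x)}{v_j}\Big]\le\sum_jc_j\partial_j\Phi(p^*)+o(1),$$
with $C$ independent of $\delta$. Apply Cauchy–Schwarz to the sum, and then use $\tilde{\mathbb E}[\chi/v]\ge(\tilde{\mathbb E}\sqrt\chi)^2/\tilde{\mathbb E}v$. We obtain
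$$\frac{1-C\delta-o(1)}{\tilde{\mathbb E}v}\Big(\sum_jq_j\sqrt{c_j(p_j^*-x)}\Big)^2\le\sum_jc_j\partial_j\Phi(p^*)+o(1).\tag{B.3}$$

*Step 3: an upper bound on $\tilde{\mathbb E}v$.* Put
$$R=(z-Y)^{-1},\qquad f=\zeta^\top R\zeta/v,\qquad\eta=R\zeta/f-\zeta.$$
The function $f$ lies between positive constants, $\eta$ is Lipschitz, and $\eta^\top\zeta=0$. Direct differentiation gives $\operatorname{div}\zeta=-Ky$ and
$$\operatorname{div}(R\zeta)=(z-y-fv)\operatorname{tr}R-(K-1)-|R\zeta|^2\le1-\frac{Kfv}{z-y}.$$
For the inequality, $z-y-fv$ is a positive Schur complement, $\operatorname{tr}R\le\operatorname{tr}(z-B)^{-1}$ by interlacing, and (B.1) applies.

Along the field $R\zeta$ we have $|\dot\zeta|\le C|\zeta|$ and $\|\dot Y\|\le C$, so $\dot f=O(1)$. Therefore
$$\operatorname{div}\eta\le K\Big(y-\frac v{z-y}\Big)+C.\tag{B.4}$$

We claim that $\tilde{\mathbb E}[\eta^\top A\zeta]\ge-C/K$. Condition on $\Gamma_K$. Then $Y=O^\top\operatorname{diag}(\mu)O$ and $\zeta=O^\top\xi$, where $\mu$ and $\xi$ are fixed and $O$ has density proportional to $e^{K^2\Phi/2}$ on the orthogonal group of order $K-1$. Put $\hat A=OAO^\top$. Changing the sign of a row of $O$ preserves $Y$, so the conditional mean of $\hat A$ is diagonal. Call its entries $a_k$.

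Rotate rows $k$ and $l$ of $O$. The log-density has derivative $K(\mu_k-\mu_l)\hat A_{kl}$. Since $p$ has derivative $O(1/K)$, the entry $\hat A_{kl}$ has derivative $\hat A_{ll}-\hat A_{kk}+O(1/K)$. Integration by parts gives
$$a_k-a_l=K(\mu_k-\mu_l)\,\tilde{\mathbb E}[\hat A_{kl}^2\mid\Gamma_K]+O(1/K).$$
The number $f_k=(z-\mu_k)^{-1}$ increases with $\mu_k$. Hence
$$\tilde{\mathbb E}[\eta^\top A\zeta\mid\Gamma_K]=\frac1f\sum_k(f_k-f)\xi_k^2a_k=\frac1{2fv}\sum_{k,l}\xi_k^2\xi_l^2(f_k-f_l)(a_k-a_l)\ge-\frac CK,$$
which proves the claim.

By (B.2) and (B.4), $\limsup\tilde{\mathbb E}v\le(x+\delta)(z-x+\delta)$. Insert this in (B.3), let $\delta\to0$, and then let $\theta\uparrow\theta(x)$. Since $x(z-x)=x/\theta\to\mathcal V(x)$, the lemma follows. ∎

### B.2 Integration along a flow

For $p\in\mathcal P$, put $m=\sum_jq_j\omega(p_j)^2$. Let $Q$ be the probability measure with mass $q_j\omega(p_j)^2/m$ at $p_j$, and let $\ell$ be its mean. The function
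$$G(z)=\sum_j\frac{q_j\omega(p_j)^2}{p_j-z}$$
has one simple zero $x_k$ between any two consecutive distinct coordinates of $p$, and no other zeros. With $\kappa_k=m/G'(x_k)>0$, partial fractions give
$$-\frac m{G(z)}=z-\ell-\sum_k\frac{\kappa_k}{z-x_k},\qquad\text{and so}\qquad p_j-\ell=\sum_k\frac{\kappa_k}{p_j-x_k}.\tag{B.5}$$
The sum $\sum_k\kappa_k$ is the variance of $Q$.

Consider the flow
$$\dot p_j=-U(p_j),\qquad U(z)=\omega(z)^2(z-\ell),$$
where $\ell$ depends on $p(t)$. It preserves $\mathcal P$. Also $\max_jp_j-\min_jp_j$ decays exponentially at rate at least $\omega(b_-)^2$, so $p(t)\to0$ uniformly.

**Proposition B.2.** *Along this flow,*
$$\mathcal I(p(0))\ge\int_0^\infty\sum_k\frac{\kappa_k}{\mathcal V(x_k)}\,dt,\qquad \sum_jq_j\phi(p_j(0))=\int_0^\infty\sum_k\frac{\kappa_k}{\omega(x_k)}\,dt.$$

*Proof.* For the inequality we use the comparison argument familiar from viscosity solutions. Put $L(p)=\sum_k\kappa_k/\mathcal V(x_k)$. By (B.5), the measure $\sum_k\kappa_k\delta_{x_k}$ is weakly continuous in $p$. The function $1/\mathcal V$, extended by 0 at $b_\pm$, is lower semicontinuous. So $L$ is lower semicontinuous, and it is positive on $\mathcal P\setminus\{0\}$.

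Choose smooth $L_n\ge0$, vanishing near 0, with $L_n<L$ and $L_n\to L$ pointwise on $\mathcal P\setminus\{0\}$. For a large enough finite $t_n$, the smooth function $\Phi_n(p)=\int_0^{t_n}L_n(p(t))\,dt$ satisfies $\sum_jU(p_j)\partial_j\Phi_n=L_n$ on $\mathcal P$. We may take $t_n\to\infty$.

Suppose that $\mathcal I-\Phi_n$ is minimized at some $p\ne0$. Apply Lemma B.1 with $x=x_k$ and $c_j=\omega(p_j)^2/(p_j-x_k)$. Its right side is $1/\mathcal V(x_k)$, because $\sum_jq_j\omega(p_j)=1$. Multiply by $\kappa_k$ and sum. By (B.5) this gives $L_n(p)\ge L(p)$, a contradiction. So the minimum is at 0, and $\mathcal I\ge\Phi_n$. Fatou's lemma gives the inequality.

For the identity, note that $\phi'(p_j)-\phi'(x)=(p_j-x)/(\omega(p_j)\omega(x))$. Since $G(x_k)=0$, it follows that
$$\sum_j\frac{q_j\omega(p_j)^2\phi'(p_j)}{p_j-x_k}=\frac1{\omega(x_k)}.$$
By (B.5), $\frac d{dt}\sum_jq_j\phi(p_j)=-\sum_k\kappa_k/\omega(x_k)$. ∎

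*Proof of Theorem 2.3.* The rate function does not depend on $\epsilon$, so we may use Proposition B.2 with $\epsilon=0$. Then $p(t)=e^{-t}p$, the expansion (B.5) is (2.3), and
$$\int_0^\infty\frac{\kappa_ke^{-2t}}{\mathcal V(e^{-t}x_k)}\,dt=\kappa_k\frac{J(x_k)}{x_k^2}.$$
This proves (i). In particular, $\mathcal I(p)\ge\sum_jq_jp_j^2/(2\sigma^2)$.

For (ii), diagonalize $A$ and round its eigenvalues to a grid of mesh $\delta$. This changes both sides by $O(\delta K^2)$. Pass to a subsequence on which the proportions $q_j$ of the values $a_j$ converge, and merge blocks of vanishing proportion into another block. Along a further subsequence, Varadhan's lemma shows that $2K^{-2}$ times the left side tends to
$$\sup_p\Big\{\sum_jq_ja_jp_j-\mathcal I(p)\Big\}\le\frac{\sigma^2}2\sum_jq_ja_j^2.$$
Letting $\delta\to0$ gives the inequality.

For optimality, let $A$ be $a$ times a projection of rank $\lfloor qK\rfloor$, and let $x$ have the sign of $a$. Expose the columns one at a time. For small $q$, Lemma A.1 bounds the left side below by $\lfloor qK\rfloor\frac K2(ax-J(x)-\delta)$. So any valid constant $\tilde\sigma^2$ satisfies $ax-J(x)\le\tilde\sigma^2a^2/2$ for all such $a$ and $x$. Optimizing in $a$ gives $\tilde\sigma^2\ge\sigma^2$. ∎

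## C Proof of Theorem 2.2

*The upper bound.* If $s>s_1$, choose $x$ and $\delta$ with $s\phi(x)>J(x)+\delta$. Use Lemma A.1 on the first $\lfloor qK\rfloor$ columns and $\phi\ge0$ on the others. This gives $F(s)\ge q(s\phi(x)-J(x)-\delta)>0$. Thus $s_c\le s_1$.

*Reduction to blocks.* We claim that $F(s)=0$ provided that, for every block system and every rate function as in Section 2.3,
$$\mathcal I(p)\ge s\sum_jq_j\phi(p_j)\quad\text{on }\mathcal P.\tag{C.1}$$
Cut the range of the $d_i$ into $r$ intervals of length $\delta$, and group the indices by interval. There are at most $r^K$ groupings. So for some deterministic grouping,
$$Z(s)\le r^Ke^{C\delta K^2}\,\mathbb E\exp\Big\{\frac{sK}2\sum_j|S_j|\phi(p_j)\Big\}.$$
Pass to subsequences and merge vanishing blocks as above. Varadhan's lemma and (C.1) give $F(s)\le C\delta$, which proves the claim.

*The bound $s_c\ge s_0$.* Since $1/\mathcal V\ge s_0/\omega$, Proposition B.2 gives (C.1) with $s=s_0$. This also proves case (b), where $s_0=1/V$.

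*The bound $s_c\ge\alpha s_1$.* For $0<u\le\epsilon$, evaluating (2.3) at $z=-1/u$ gives
$$\sum_k\frac{\kappa_k}{1+ux_k}=\sum_j\frac{q_jp_j^2}{1+up_j}\Big/\sum_j\frac{q_j}{1+up_j}.$$
The identity also holds at $u=0$. The denominator is convex in $u$ with zero derivative at 0, so it is at most $\sum_jq_j/\omega(p_j)$.

Jensen's inequality gives $\sum_j|S_j|/\omega(p_j)\le\operatorname{tr}(I_K+\epsilon B)^{-1}$ for every $\Gamma$. So the denominator is at most $1/\alpha$ whenever $\mathcal I(p)<\infty$. Since $\phi(x)/x^2=\int_0^1t(1+t\epsilon x)^{-1}dt$, Theorem 2.3 yields
$$\mathcal I(p)\ge s_1\sum_k\kappa_k\frac{\phi(x_k)}{x_k^2}\ge\alpha s_1\sum_jq_j\phi(p_j).$$
This also proves case (a), where $\alpha=1$.

*Case (c).* We may assume $\epsilon>0$ and $p\ne0$. Put $\Xi=J-s_1\phi\ge0$ and $g=1/\mathcal V-s_1/\omega$, so that $\Xi'(x)=xg(x)$. By Proposition B.2, it suffices to prove
$$\int_0^\infty\kappa\,g(x)\,dt\ge0\tag{C.2}$$
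for each zero $x=x_k(t)$ with its weight $\kappa=\kappa_k(t)$.

We first find how $x$ and $\kappa$ move. We have the algebraic identity
$$\frac{U(b)-U(z)}{b-z}-2\epsilon\omega(b)(b-\ell)=\omega(z)^2-\epsilon^2(b-z)(b-\ell).$$
Together with $\int(b-\ell)\,dQ=0$, it gives $\partial_tG=UG'+\omega^2G$. Hence
$$\dot x=-U(x),\qquad\frac{\dot\kappa}\kappa=\frac{\dot m}m-U'(x)-\omega(x)^2.$$
Differentiating the definitions of $m$ and $\ell$ gives
$$\frac{\dot m}m=-2\epsilon^2\int(b-\ell)^2\,dQ,\qquad\dot\ell=-\epsilon\int\{3\omega(b)+\omega(\ell)\}(b-\ell)^2\,dQ.$$

Next, $m\ell=\epsilon\sum_jq_jp_j^2(2+\epsilon p_j)>0$. So a negative zero moves to the right, and a nonnegative zero stays nonnegative. The hypothesis and $s_1\le1/V$ give $g\ge0$ on $[0,b_+)$. It therefore remains to treat the initial interval $[0,t^*)$ on which $x<0$.

On that interval put $N=\kappa/(xU(x))>0$. The preceding formulas give
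$$\frac{\dot N}N=\frac{\dot m}m+\frac{\omega(x)^2\ell}{|x|}-\frac{\dot\ell}{\ell-x}=\frac{\omega(x)^2\ell}{|x|}+\frac\epsilon{\ell-x}\int\{3\omega(b)+2\omega(x)-\omega(\ell)\}(b-\ell)^2\,dQ.$$
This is nonnegative, because $\omega(b_+)\le5\omega(b_-)$. Since $\kappa g(x)=-N\frac d{dt}\Xi(x)$, integration by parts gives
$$\int_0^t\kappa g(x)=N(0)\Xi(x(0))-N(t)\Xi(x(t))+\int_0^t\Xi(x)\dot N\ge-N(t)\Xi(x(t)).$$

Finally, $\Xi(x)=O(x^2)$, so $N\Xi(x)\le C\kappa|x|/(\ell+|x|)$. This tends to 0 as $t\uparrow t^*$. Indeed, if $t^*<\infty$ then $x\to0$ while $\ell(t^*)>0$, and if $t^*=\infty$ then $\kappa\to0$. This proves (C.2). ∎

## D Proof of Theorem 2.1

Theorem 2.2 gives $0<s_c\le1/V$.

**Proposition D.1.** *For $0<s<s_c$, we have $K^{-1}\log Z(s)\to\Lambda(s)=-\frac12\log(1-sV)$.*

*Proof. Upper bound.* Fix a small $\eta>0$. We have $J-s\phi\ge(s_1-s)\phi$. Applying Lemma A.1 on a finite grid, we find $c,q>0$ such that
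$$\mathbb E\big[e^{sK\phi(u^\top Bu)/2}\mathbf 1\{|u^\top Bu|>\eta\}\big]\le e^{-cK}\tag{D.1}$$
on every subspace of codimension at most $qK$. We take $q$ small compared with $\eta$ and $c$.

Let $S=\{i:|d_i|>\eta\}$. If $|S|>qK$, then $T\ge c'K$ for some $c'>0$. For $s<s'<s_c$, this event contributes at most $Z(s')e^{-(s'-s)c'K^2}$ to $Z(s)$, which tends to 0.

Now fix a value of $S$ with $k\le qK$ elements, and condition on these columns. The other $n=K-k$ columns form a Haar frame of the orthogonal complement. The compression of $B$ to it is $\mu I_n+B'$, with $\operatorname{tr}B'=0$, $\operatorname{tr}B'^2\le\operatorname{tr}B^2$ and $|\mu|\le Ck/K$. Put $y=(d_i-\mu)_{i\notin S}$ and $s_+=s(1+C\eta)$. On the event considered, $\|y\|_\infty\le2\eta$ and
$$\frac{sK}2\sum_{i\notin S}\phi(d_i)\le\frac{s_+K}4|y|^2+Ck^2.$$

Let $a\sim\mathcal N(0,2s_+K^{-1}I_n)$. Tilting its law by $e^{Ka^\top y/2}$ moves its mean to $s_+y$. So for large $K$,
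$$e^{s_+K|y|^2/4}\le2\,\mathbb E_a\big[e^{Ka^\top y/2}\mathbf 1\{\|a\|_\infty\le3s_+\eta\}\big].$$
For such $a$, apply Lemma A.2 with $A=\frac Kn\operatorname{diag}(a_i-\bar a)$, where $\bar a$ is the average of the $a_i$. It bounds the conditional Haar mean of $e^{Ka^\top y/2}$ by $e^{K(V+C\eta)|a|^2/4}$.

Integrate over $a$, and then over the columns in $S$ one at a time using (D.1). We get
$$Z(s)\le o(1)+2\{1-s_+(V+C\eta)\}^{-K/2}\sum_{k\le qK}K^ke^{-cKk+Ck^2}.$$
The sum is bounded. Let $K\to\infty$ and then $\eta\to0$.

*Lower bound.* Fix $0<s_-<s$, and let the $a_i$ be independent $\mathcal N(0,2s_-/K)$. For small $\eta$,
$$\mathbb E_a\big[e^{Ka_id_i/2}\mathbf 1\{|a_i|\le\eta\}\big]\le\exp\Big\{\frac K2\min\big(s_-d_i^2/2,\ \eta|d_i|\big)\Big\}\le e^{sK\phi(d_i)/2}.$$
Multiply over $i$ and use Lemma A.2. For large $K$,
$$Z(s)\ge\mathbb E_a\Big[e^{K(V-C\eta)\sum_i(a_i-\bar a)^2/4}\mathbf 1\{\|a\|_\infty\le\eta\}\Big]\ge\tfrac12\{1-s_-(V-C\eta)\}^{-(K-1)/2}.$$
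The last step holds because the tilted Gaussian coordinates are centered with variance $O(1/K)$. Let $K\to\infty$, then $\eta\to0$, then $s_-\uparrow s$. ∎

*Proof of (i).* By (2.1) and Proposition D.1, $K^{-1}\log\mathbb E_\pi e^{uKT}\to\Lambda(s+u)-\Lambda(s)$ for $u$ near 0. Chernoff's bound gives $T\to\Lambda'(s)$ in $\pi$-probability. Hence, in $\pi$-probability,
$$K^{-1}\log W\to s\Lambda'(s)-\Lambda(s)=H(\beta).$$
If $2s<s_c$, then $K^{-1}\log\mathbb E_\tau W^2\to\Lambda(2s)-2\Lambda(s)$, which is (2.2).

Let $\pi_M$ be the law of one SIR output, and let $W_2,\dots,W_M$ be the weights of independent proposals. By Jensen's inequality,
$$\frac{d\pi_M}{d\pi}(\Sigma)=\mathbb E_\tau\frac M{W(\Sigma)+W_2+\dots+W_M}\ge\frac M{W(\Sigma)+M}.$$
So the total variation distance is at most $\mathbb E_\pi[W/(W+M)]$. This tends to 0 when $\liminf K^{-1}\log M>H(\beta)$.

Conversely, the output of any selection rule lies in a set $E$ with probability at most $M\tau(E)$. The set $E=\{W>e^{K(H(\beta)-\delta)}\}$ has $\pi(E)\to1$ and $\tau(E)\le e^{-K(H(\beta)-\delta)}$. Taking $\delta$ small proves the failure statement.

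For the dispersion, under $\pi$ we have $\log\lambda_i=\text{const}+\log(1+\epsilon_Kd_i)-\log g_i$, up to ordering. Here the $g_i$ are independent gamma variables of shape $\nu-1\asymp K/\epsilon_K^2$. Since $\sum_id_i=0$, the empirical standard deviation of $\log(1+\epsilon_Kd_i)$ is of order $\epsilon_K\sqrt{T/K}$. That of $\log g_i$ is $O_P(\epsilon_K/\sqrt K)$, and $\operatorname{disp}(\Psi)\asymp\epsilon_K^2$. So in both phases,
$$c\sqrt{T/K}-O_P(K^{-1/2})\le\sqrt{\frac{\operatorname{disp}(\Sigma)}{\operatorname{disp}(\Psi)}}\le C\sqrt{T/K}+O_P(K^{-1/2}).\tag{D.2}$$
Since $T=O_P(1)$ for $s<s_c$, this completes the proof of (i).

*Proof of (ii).* Choose $s_c<s'<s$, so that $F(s')>0$. By (2.1), for small $c'>0$,
$$\pi(T\le c'K)\le e^{(s+o(1))c'K^2}/Z(s')\to0.$$
The dispersion statement now follows from (D.2). For $0<s''<s_c$, Markov's inequality gives
$$\tau(T>c'K)\le Z(s'')e^{-s''c'K^2}=e^{-s''c'K^2+O(K)}.$$
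Taking $E=\{T>c'K\}$ shows that every selection rule with $M\le e^{s''c'K^2/2}$ fails. ∎
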